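# Match or Explore: The Limits of Self-Tuning State Feedback for Multi-Input Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-reference adaptive control reaches its objective without exploration, while adaptive LQR must pay $\sqrt T$ regret. This paper asks whether any objective avoids that price once the matching condition is dropped. An objective here is an arbitrary rule that assigns a stabilizing state-feedback gain to every controllable plant whose input matrix has full column rank. LQR with plant-dependent weights is one example.

For fully unknown dynamics with $n$ states, $2\le m<n$ inputs and Gaussian noise, we prove that no objective escapes. Each has minimax regret $\Omega(\sqrt T)$ on every neighborhood of some plant. More generally, let the state matrix be unknown and let the range of the input matrix lie in a known $p$-dimensional subspace. An objective with logarithmic regret on all compact sets then exists exactly when $m=1$ or $p=m$, the matched case. If rank-deficient input matrices must also be covered, one exists exactly when $m=1$, or when $p=1$ and $m$ is at most the Radon–Hurwitz number of $n$. The same classification holds for partly known state matrices under a condition on controllability indices.

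## 1 Introduction

Under a fixed feedback gain, data reveal the closed loop but not the plant. For some objectives this is harmless, because all plants that fit the data call for the gain already in use. Such objectives are called *self-tuning*. The classical examples are minimum variance control (Åström and Wittenmark, 1973), single-input pole assignment and model matching. LQR is not self-tuning (Polderman, 1986), and the conflict costs $\sqrt T$ regret (Simchowitz and Foster, 2020). The question of which objectives are self-tuning goes back to Lin, Kumar and Seidman (1985), Polderman (1989) and van Schuppen (1994).

Fisher and Annaswamy (2025) combine one objective of each kind. Their inner loop matches a reference model without exploration, and their outer loop explores to reach the LQR gain. They assume matched uncertainty and an invertible input gain. As future work, they propose relaxing the matching condition and letting the cost weights depend on the plant. This suggests three questions for plants with several inputs:

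1. Without matching, can any objective play the role of the reference model?
2. With matching, can the input gain be allowed to lose rank, as it does when an actuator fails?
3. Can plant-dependent weights remove the $\sqrt T$ price?

We answer these questions for static state feedback under Assumptions 1 and 2 below. Let there be $n$ states and $m$ inputs, and let the inputs be known to act within a $p$-dimensional subspace.

| Plants the objective must cover | An objective with $O(\log T)$ regret exists if and only if |
|---|---|
| All controllable plants with input matrix of rank $m$ | $m=1$ or $p=m$ |
| All controllable plants | $m=1$, or $p=1$ and $m\le\rho(n)$ |

Here $\rho(n)$ is the Radon–Hurwitz number. In all other cases, every objective has minimax regret $\Omega(\sqrt T)$ near some plant. Earlier lower bounds fix the cost, whereas this one holds for all objectives and assumes no regularity.

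### 1.1 Problem statement

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
The state is measured and $x_0$ is deterministic. The noise is i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succeq\sigma^2I$ and $\sigma>0$. Write $\theta=[A,B]$ and $\phi_t=[x_t^\top,u_t^\top]^\top$.

**Assumption 1 (Model class).** A matrix $E\in\mathbb R^{n\times p}$ of full column rank is known. So is an affine set $\mathcal A\subseteq\mathbb R^{n\times n}$ that is invariant under $A\mapsto A+EG$ for all $G\in\mathbb R^{p\times n}$. The plant lies in
$$\mathcal M=\{[A,B]:A\in\mathcal A,\ B\in\mathcal B\},\qquad \mathcal B=\{E\Theta:\Theta\in\mathbb R^{p\times m}\}.$$

**Assumption 2 (No dominant chain).** For some $A_0\in\mathcal A$, the pair $(A_0,E)$ is controllable and, if $p\ge2$, its two largest controllability indices differ by at most one.

**Remark 1.** The matching condition of Fisher and Annaswamy is the case $p=m$, $\mathcal A=\{A_0+EG\}$. The case $p=n$ is the *unstructured* class of all pairs $(A,B)$. Assumption 2 is automatic when $\mathcal A=\mathbb R^{n\times n}$, and it holds for generic $(A_0,E)$. It also holds for an Euler-discretized mechanical system with $p$ degrees of freedom and unknown acceleration equations, where every index equals two.

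Let $\mathcal U$ be the set of controllable plants in $\mathcal M$. When $m\le p$, let $\mathcal U^+\subseteq\mathcal U$ consist of those with $\operatorname{rank}B=m$.

**Definition 1.** A *design* on an open set $\mathcal D\subseteq\mathcal U$ is a map $K:\mathcal D\to\mathbb R^{m\times n}$ such that $A+BK(\theta)$ is Schur-stable for every $\theta\in\mathcal D$.

A design records the gain one would use if the plant were known. The regret of a causal, possibly randomized policy and the minimax regret on a compact set $\mathcal C\subset\mathcal D$ are
$$\mathrm{Reg}_\theta(T)=\mathbb E_\theta\sum_{t=0}^{T-1}\|u_t-K(\theta)x_t\|^2,\qquad 
\mathcal R_T(K,\mathcal C)=\inf_{\text{policies}}\ \sup_{\theta\in\mathcal C}\mathrm{Reg}_\theta(T).$$
The policy may depend on $K$, $\mathcal C$, $\Sigma_w$ and $T$. Lemma 2 relates this regret to the usual excess quadratic cost.

### 1.2 Organization of the paper

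Section 2 collects preliminaries. Section 3 determines when self-tuning designs exist. Section 4 gives an algorithm for such designs, and Section 5 states the regret bounds and the main theorem. Related work and open problems follow. The longer proofs are in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The LQR gain is $\mathrm{dlqr}(A,B,Q,R)$. Open sets and balls are taken within $\mathcal M$. Constants $c,C>0$ may change from line to line and never depend on $T$.

## 2 Preliminaries

### 2.1 Linear systems

We use the Hautus test: $(A,B)$ is controllable if and only if $[A-sI,B]$ has rank $n$ for all $s\in\mathbb C$. It is stabilizable if and only if this holds for $|s|\ge1$.

**Fact 1 (Brunovský, 1970).** Let $(A_0,E)$ be controllable with $E$ of full column rank $p$. Feedback and changes of state and input coordinates turn it into $p$ separate shift registers. Their lengths $n_1\ge\dots\ge n_p\ge1$ are the controllability indices.

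**Fact 2 (Willems et al., 2005, Corollary 2).** Apply to a controllable noise-free plant a finite input sequence that is persistently exciting of order $n+1$. Then the vectors $\phi_t$ span $\mathbb R^{n+m}$.

### 2.2 Topological tools

Write $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$, and set $\rho(n)=8a+2^b$.

**Fact 3 (Hurwitz and Radon; Adams, 1962).** If $m\le\rho(n)$, there are $J_1,\dots,J_m\in\mathbb R^{n\times n}$ such that $J(b)=\sum_ib_iJ_i$ is invertible for every nonzero $b\in\mathbb R^m$. If the sphere $S^{n-1}$ carries $m-1$ continuous, pointwise independent tangent vector fields, then $m\le\rho(n)$.

We also need Sperner's lemma with an extra label $0$. Let $\mathsf S$ be the standard simplex with vertices $1,\dots,r$, and let $\mathsf S_I$ be the face spanned by $I$.

**Lemma 1.** Label the vertices of a triangulation of $\mathsf S$ by $0,1,\dots,r$. Suppose that for every nonempty $I$:

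- (S1) every label used in $\mathsf S_I$ belongs to $I\cup\{0\}$;
- (S2) no cell in $\mathsf S_I$ carries the label $0$ together with $|I|-1$ distinct nonzero labels.

Then some cell carries all of the labels $1,\dots,r$.

The proof is in Appendix A.1.

### 2.3 Plant-dependent costs

Let $H(\theta)\succeq I_{n+m}$ define the stage cost $\phi^\top H(\theta)\phi$, with optimal average cost $J_*(\theta)$. Plant-dependent weights $Q,R$ correspond to block-diagonal $H$. Set
$$\mathrm{Reg}^H_\theta(T)=\mathbb E_\theta\sum_{t=0}^{T-1}\big(\phi_t^\top H(\theta)\phi_t-J_*(\theta)\big).$$
The next lemma is proven in Appendix A.2.

**Lemma 2.**

(a) Let $H\succeq I$ be locally bounded on $\mathcal D$, and let $K$ be its optimal gain. On each compact subset of $\mathcal D$, every policy satisfies
$$c\,\mathrm{Reg}_\theta(T-1)-C\le \mathrm{Reg}^H_\theta(T)\le C\,\mathrm{Reg}_\theta(T)+C .$$

(b) Every continuous design is the optimal gain of some continuous $H\succeq I$, in general with cross terms.

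## 3 Self-tuning designs

For a design $K$, a plant $\theta\in\mathcal D$ and $\Delta\in\mathcal B$, define
$$\theta^\Delta=[A-\Delta K(\theta),\ B+\Delta]=\theta+\Delta[-K(\theta),I_m].$$
These are exactly the plants in $\mathcal M$ that have the same closed loop as $\theta$ under the gain $K(\theta)$.

**Definition 2.** A design is *self-tuning* if it is continuous and $K(\theta^\Delta)=K(\theta)$ whenever the segment from $\theta$ to $\theta^\Delta$ lies in $\mathcal D$.

The classical notion omits the segment restriction. Including it only strengthens our impossibility results.

### 3.1 Three constructions

**Proposition 1.** Under Assumption 1, a locally Lipschitz self-tuning design exists:

- (a) on $\mathcal U$, if $m=1$;
- (b) on $\mathcal U^+$, if $p=m$;
- (c) on $\mathcal U$, if $p=1$ and $m\le\rho(n)$.

*Proof.* (a) Let $K(\theta)$ be the unique gain that makes $A+BK$ nilpotent. It is rational in $\theta$ by Ackermann's formula. It also makes the closed loop of $\theta^\Delta$ nilpotent, so uniqueness gives $K(\theta^\Delta)=K(\theta)$.

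(b) Put $\bar A=(I-EE^\dagger)A$, and take the reference model $F=\bar A+E\,\mathrm{dlqr}(\bar A,E,I,I)$. Since $B$ and $E$ have the same range, $(\bar A,E)$ is controllable and $A+BK=F$ has a unique solution $K(\theta)$. This solution is smooth in $\theta$. The plant $\theta^\Delta$ has the same $\bar A$, hence the same $F$, and uniqueness applies again.

(c) Write $B=Eb^\top$ with $b\ne0$. Let $\kappa(A)$ be the unique row vector that makes $A+E\kappa(A)$ nilpotent. Consider gains with rows $hJ_1,\dots,hJ_m$, where $h\in\mathbb R^{1\times n}$. For these, $BK=EhJ(b)$. Exactly one of them makes the closed loop nilpotent, namely the one with $h=\kappa(A)J(b)^{-1}$. Conclude as in (a). ∎

Parts (a) and (b) are pole assignment and model matching. Part (c) handles redundant actuators whose gains have unknown signs and may vanish, provided they do not all vanish.

**Remark 2.** Self-tuning designs need not fix the closed-loop poles. Take the unstructured class with $m=1$ and $n\ge2$. The states that can be steered to zero in $n-1$ steps form a hyperplane $\mathcal H(\theta)$. Assign the characteristic polynomial $s^{n-1}(s-\lambda(\mathcal H(\theta)))$, where $\lambda$ is any continuous function with values in $(-1,1)$.

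The closed loop $F$ is cyclic, so $F^{n-1}$ has rank one and $\mathcal H(\theta)=\ker F^{n-1}$. The same identity holds for every controllable $\theta^\Delta$, so the design is self-tuning. An impossibility proof must therefore exclude more than the familiar designs.

### 3.2 The obstruction

The next theorem is the core of the paper. It is proven in Appendix B.1.

**Theorem 1.** Let Assumptions 1 and 2 hold with $m\ge2$ and $p\ge2$. There is an unstabilizable plant $\theta^\circ\in\mathcal M$, whose input matrix has rank $\min\{m,p-1\}$, with the following property. For every open neighborhood $\mathcal O$ of $\theta^\circ$, no self-tuning design exists on $\mathcal O\cap\mathcal U$.

In the unstructured class with $m<n$, one may take
$$A^\circ=\mathrm{diag}(a_1,\dots,a_{n-m},0,\dots,0),\qquad B^\circ=[0,\ I_m]^\top$$
for any distinct $a_i>1$. The obstruction thus appears in bounded uncertainty sets with arbitrarily mild instability.

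The proof has three ideas.

1. Near an unstabilizable plant, the gain must diverge. Self-tuning carries this divergence to all plants with the same closed loop. By continuity, every limit of those plants must be uncontrollable.
2. Linear algebra allows this in only two ways. Either the limiting feedback freezes one particular unstable mode, or it acts only on uncontrollable coordinates.
3. We label the first alternative by its mode and the second by $0$. When $m\ge2$, the label $0$ satisfies (S2). Lemma 1 then yields one limit that freezes all the unstable modes, and such a limit has finite gain.

For $m=1$ the last step fails, as it must by Proposition 1(a). The remaining case $p=1$ is settled in Appendix B.2.

**Theorem 2.** Let Assumptions 1 and 2 hold with $p=1$. If a self-tuning design exists on $\mathcal U$, then $m\le\rho(n)$.

## 4 Algorithm and discussion

Algorithm 1 implements a self-tuning design near a nominal plant $\theta_c=[A_c,B_c]$.

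> **Algorithm 1** (self-tuning without exploration)
>
> **Require:** design $K$, nominal plant $[A_c,B_c]$, radius $d$.
>
> Set $\hat A_0=A_c$ and $\mathcal A_c=\{A\in\mathcal A:\|A-A_c\|_F\le d\}$. For epochs $k=0,1,2,\dots$:
>
> 1. Set $K_k=K([\hat A_k,B_c])$, and apply $u_t=K_kx_t$ for $2^k$ steps.
> 2. Compute $\hat F_k=(\sum_t x_{t+1}x_t^\top)(\sum_t x_tx_t^\top)^\dagger$ over this epoch.
> 3. Let $\hat A_{k+1}$ be the Frobenius projection of $\hat F_k-B_cK_k$ onto $\mathcal A_c$.

The algorithm adds no probing signal and never estimates $B$. Its target is the plant $\theta^{B_c-B}$, which has input matrix $B_c$. This is generally the wrong plant, but a self-tuning design assigns it the right gain.

## 5 Analysis

The first result, proven in Appendix C.1, shows that self-tuning gives logarithmic regret.

**Proposition 2.** Let $K$ be a locally Lipschitz self-tuning design on $\mathcal D$, and let $T\ge2$.

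(a) For each $\theta_c\in\mathcal D$ there is a radius $d$ such that Algorithm 1 has $\mathrm{Reg}_\theta(T)\le C(\|x_0\|^2+\log T)$ on a neighborhood of $\theta_c$, with $C$ independent of $x_0$.

(b) For every compact $\mathcal C\subset\mathcal D$, we have $\mathcal R_T(K,\mathcal C)\le C\log T$.

Part (b) needs no initial stabilizing gain. It uses a short experiment to choose the nominal plant.

For the converse, call $\theta$ a *conflict point* if $K$ is discontinuous at $\theta$, or if $K(\theta^\Delta)\ne K(\theta)$ for arbitrarily small $\Delta\in\mathcal B$. The following is proven in Appendix C.2.

**Proposition 3.** A design that is not self-tuning has a conflict point. If $\mathcal C\subset\mathcal D$ is any compact neighborhood of a conflict point, then $\mathcal R_T(K,\mathcal C)\ge c\sqrt T$ for all large $T$.

We can now state the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $\mathcal D=\mathcal U^+$ (with $m\le p$) or $\mathcal D=\mathcal U$. The following are equivalent.

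- (a) Some design on $\mathcal D$ has $\mathcal R_T=O(\log T)$ on every compact subset.
- (b) Some design on $\mathcal D$ has $\liminf_T\mathcal R_T/\sqrt T=0$ on every compact subset.
- (c) A self-tuning design exists on $\mathcal D$.
- (d) For $\mathcal D=\mathcal U^+$: $m=1$ or $p=m$. For $\mathcal D=\mathcal U$: $m=1$, or $p=1$ and $m\le\rho(n)$.

If (d) fails, every design has minimax regret $\Omega(\sqrt T)$ on every compact neighborhood of some plant in $\mathcal D$.

*Proof.* Propositions 1 and 2 give (d)⇒(a), and (a)⇒(b) is immediate. Proposition 3 gives (b)⇒(c).

Suppose that (d) fails. If $\mathcal D=\mathcal U^+$, then $2\le m<p$. The plant $\theta^\circ$ of Theorem 1 then has input matrix of rank $m$, so $\mathcal O\cap\mathcal U\subseteq\mathcal U^+$ for small $\mathcal O$. Hence (c) fails. If $\mathcal D=\mathcal U$, then (c) fails by Theorem 1 for $p\ge2$ and by Theorem 2 for $p=1$. The final statement follows from Proposition 3. ∎

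The lower bound holds on arbitrarily small neighborhoods, so an initial stabilizing gain does not help. Lemma 2 turns the theorem into an answer to the third question of the introduction.

**Corollary 1.** In the setting of Theorem 3, suppose that (d) fails. Then every locally bounded cost $H\succeq I$ on $\mathcal D$ has minimax excess cost $\Omega(\sqrt T)$ near some plant. If (d) holds, some continuous cost, with cross terms allowed, has minimax excess cost $O(\log T)$ on every compact set.

Smooth designs admit stronger conclusions, proven in Appendix C.3.

**Corollary 2.** Consider the unstructured class with $2\le m<n$, and let $K$ be a design on $\mathcal U^+$.

(a) If $K$ is continuously differentiable, every policy that does not depend on $T$ satisfies $\limsup_T\mathrm{Reg}_\theta(T)/\sqrt T>0$ at some fixed plant.

(b) If $K$ is real analytic, almost every plant is a conflict point.

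**Remark 3 (Scope).** The design must cover all controllable plants near $\theta^\circ$. On smaller uncertainty sets, self-tuning designs can exist, such as a fixed robust gain or pole assignment through one input. The part of matching shown to be necessary is knowledge of the range of $B$, since Proposition 1(b) allows arbitrary uncertainty in $A$. The theorem concerns convergence to a prescribed gain. It does not say that keeping the state bounded requires exploration.

## 6 Related work

### Classical self-tuning

Lin, Kumar and Seidman (1985) argue that self-tuning can fail for costs other than minimum variance. Polderman (1986, 1989) contrasts LQ control, where identification and control conflict, with pole assignment, where they do not. To our recollection, the converse for first-order plants, that essentially only pole assignment is self-tuning, is also his. Van Schuppen (1994) poses the question for general objectives. We know of no earlier result that excludes all objectives for multi-input plants.

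### Logarithmic and square-root regret

For fixed weights, $\sqrt T$ lower bounds are due to Simchowitz and Foster (2020), Cassel, Cohen and Koren (2020), and Ziemann and Sandberg (2021). Faradonbeh, Tewari and Michailidis (2020) obtain polylogarithmic regret when the closed loop determines the gain. Liu (2026) shows that an infinitesimal form of this property separates the local minimax rates for structured LQR. Propositions 2 and 3 adapt these ideas to arbitrary designs.

The closest result is by Vignola, Zeilinger and Lee (2026). For the minimum variance objective, they show that knowing the range of $B$ makes the gain identifiable, and they prove a converse under a rank condition. Theorem 3 shows that, for several inputs, no other objective on the full class can dispense with this knowledge.

### Borrowed tools

Compactifying gains in a Grassmannian is classical (Brockett and Byrnes, 1981). Ovsienko and Tabachnikov (2013) relate Adams' theorem to fibrations by affine subspaces. Fixing the estimate of the input gain goes back to Åström and Wittenmark (1973). The large-input experiment with restarts follows Chen and Hazan (2021) and Chen et al. (2021).

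## 7 Future work

**Assumption 2.** We have not settled classes with $p\ge2$ in which one chain is necessarily longer than all others by at least two. Proposition 1(c) suggests that a long chain can create room for new designs.

**Redundant actuators.** For $2\le p<m$, one could require the design to cover only plants with $\operatorname{rank}B=p$. Theorem 1 does not apply to that domain.

**Output feedback.** Our designs are static. A dynamic controller can excite the plant through its own memory, so an analogous theorem would have to restrict the controller order.

## 8 Conclusions

Under Assumptions 1 and 2, we have determined when a state-feedback objective that covers the whole class can be learned with logarithmic regret. With full-rank input matrices, this is possible only with a single input or a known input range. Otherwise the $\sqrt T$ price persists for every objective, including LQR with plant-dependent weights.

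## Appendix A. Supporting material

### A.1 Proof of Lemma 1

We follow Sperner's parity argument. We show by induction on $|I|$ that an odd number of top-dimensional cells of $\mathsf S_I$ have label set $I$. For $|I|=1$ this follows from (S1) and (S2).

For larger $I$, fix $i\in I$. Call an $(|I|-2)$-dimensional cell of $\mathsf S_I$ a *door* if its label set is $I\setminus\{i\}$. If a top-dimensional cell has a door, its remaining vertex has a label in $I$, by (S1) and (S2). The cell has one door if that label is $i$, and two doors otherwise.

An interior door belongs to two top-dimensional cells, and a boundary door belongs to one. By (S1), all boundary doors lie in $\mathsf S_{I\setminus\{i\}}$, and their number is odd by induction. Counting incidences completes the step. ∎

### A.2 Proof of Lemma 2

(a) Let $P\succeq I$ be the stabilizing Riccati solution. Then $J_*=\mathrm{Tr}(P\Sigma_w)$, and for a matrix $G\succeq I$,
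$$\phi^\top H\phi+(\theta\phi)^\top P\,\theta\phi-x^\top Px=(u-Kx)^\top G(u-Kx).\tag{1}$$
A gain that stabilizes one plant uniformly stabilizes its neighbors. Hence $P$ and $G$ are bounded on compact sets.

In each of the two inequalities we may assume that the larger side is finite, which makes the second moments below finite. Put $R_t=\mathrm{Reg}^H_\theta(t)$ and $v_t=\mathbb E[x_t^\top Px_t]$. Summing (1) gives
$$\mathrm{Reg}_\theta(t)\le R_t+v_t-v_0\le C\,\mathrm{Reg}_\theta(t).$$
This proves the upper bound.

Let $\mu=1/\sup\|P\|\le1$. Since $H\succeq I$,
$$R_{t+1}\ge R_t+\mu v_t-J_*\ge(1-\mu)R_t+\mu\,\mathrm{Reg}_\theta(t)-J_* .$$
Induction gives $R_t\ge-J_*/\mu$. One more application gives $R_T\ge\mu\,\mathrm{Reg}_\theta(T-1)-J_*/\mu$.

(b) Put $F=A+BK$ and $z=u-Kx$, and solve $P-F^\top PF=2I$. With $\gamma=1+\|F^\top PB\|^2+\|B^\top PB\|$,
$$\gamma\|z\|^2+x^\top Px-(Fx+Bz)^\top P(Fx+Bz)\ge\|x\|^2+\|z\|^2 .$$
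Multiply the left side by $2+2\|K\|^2$ to obtain a continuous cost $H\succeq I$. It satisfies an identity of the form (1) with the stabilizing gain $K$. Hence $K$ is its optimal gain. ∎

## Appendix B. Nonexistence of self-tuning designs

Self-tuning is preserved by restriction to the subclass $\mathcal A=\{A_0+EG\}$, by restriction to smaller open sets, and by changes of state coordinates. We work in this subclass throughout the appendix.

### B.1 Proof of Theorem 1

By Fact 1, we may use coordinates $x_{j,l}$, with $1\le j\le p$ and $0\le l<n_j$, in which every plant satisfies
$$x_{j,l}^+=x_{j,l+1}\qquad(l<n_j-1).$$
The last equation of each chain is an arbitrary linear function of $(x,u)$. Assumption 2 says that $n_1\le n_2+1$.

**Step 1: A family of plants.** Let $q=\min\{m,p-1\}\ge1$. Call the chains $2,\dots,q+1$ *driven*. For these, write $x_{j,n_j}=u_{j-1}$ and set $x^+_{j,n_j-1}=x_{j,n_j}$.

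Call the other chains *loose*, and let $r\ge n_1$ be their total length. Choose distinct reals $a_1,\dots,a_r>1$. Assign $n_j$ of them to each loose chain $j$, and let $j(i)$ be the chain that receives $a_i$.

Let $\pi_j$ be the monic polynomial whose roots are the numbers assigned to $j$. For $\beta\in\mathbb R^r$, let $g_j$ be the polynomial of degree less than $n_j$ with $g_j(a_i)=\beta_i$ at these roots. Using the coefficients of these polynomials, set
$$x^+_{j,n_j-1}=-\sum_{l<n_j}\pi_{j,l}\,x_{j,l}+\sum_{l<n_j}g_{j,l}\,x_{2,l}\qquad(j\text{ loose}).$$
The last sum is defined because $n_j-1\le n_2$.

This gives plants $\theta(\beta)\in\mathcal M$ that depend affinely on $\beta$. Put $\theta^\circ=\theta(0)$, whose input matrix has rank $q$. Put $I(\beta)=\{i:\beta_i=0\}$.

**Step 2: Kernels.** Let $N(\beta,s)=\ker[A(\beta)-sI,\ B(\beta)]$. Its elements are the vectors with $x_{j,l}=s^ly_j$, including $l=n_j$ for driven chains, such that
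$$\pi_j(s)y_j=g_j(s)y_2\qquad(j\text{ loose}).\tag{2}$$
The inputs $u_{q+1},\dots,u_m$ are free.

For a row vector $v\in\mathbb R^{1\times(n+m)}$, let $v_j(s)=\sum_lv_{j,l}s^l$ collect its entries on chain $j$. For a driven chain this includes the entry on its input. We record four properties.

**(K1)** The dimension of $N(\beta,s)$ is $m+1$ if $s=a_i$ with $i\in I(\beta)$, and is $m$ otherwise.

This follows by counting independent equations in (2). So the uncontrollable modes of $\theta(\beta)$ are exactly the $a_i$ with $i\in I(\beta)$.

**(K2)** If $v$ annihilates $N(\beta,a_i)$, then $v_{j(i)}(a_i)=0$.

Take $y_{j(i)}=1$, with all other $y_j$ and all free inputs equal to zero.

**(K3)** If $v$ annihilates $N(\beta,s)$ for all $s\in[0,1]$, and $v_{j(i)}(a_i)=0$ for all $i\in I(\beta)$, then $v=0$.

Varying the free parameters shows that $v$ vanishes on the free inputs and on all driven chains except possibly chain 2. It also gives the rational identity
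$$v_2+\sum_{j\text{ loose}}v_j\,g_j/\pi_j=0 .$$
The residue at $a_i$ gives $\beta_iv_{j(i)}(a_i)=0$. Hence $v_{j(i)}(a_i)=0$ for every $i$. Each loose $v_j$ now has $n_j$ roots and degree less than $n_j$, so it vanishes. Then $v_2$ vanishes too.

**(K4)** If $v$ has zero input part and annihilates $N(0,a_i)$ for every $i$, then $v=0$.

The loose $v_j$ vanish by (K2). At $\beta=0$ all $g_j$ vanish, so each driven $v_j$ has all $r$ numbers $a_i$ as roots. Its degree is less than $n_j\le r$.

**Step 3: Limits of the feedback.** Suppose that $K$ is self-tuning on $\mathcal O\cap\mathcal U$. By (K1) and compactness, we may shrink $\mathcal O$ to an open ball on which $[A-sI,B]$ has rank $n$ for all $|s|\le1$. Every stabilizable plant in $\mathcal O$ is then controllable.

The gain $K(\theta)$ stabilizes every $\theta^\Delta$, and $\mathcal O$ is convex. Therefore
$$K(\theta^\Delta)=K(\theta)\qquad\text{whenever }\theta\in\mathcal O\cap\mathcal U\text{ and }\theta^\Delta\in\mathcal O.\tag{3}$$

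Fix $\epsilon>0$ such that $\theta(\beta)\in\mathcal O$ for all $\beta\in[0,\epsilon]^r$. For $\beta\in(0,\epsilon]^r$, the plant $\theta(\beta)$ is controllable. Let $V(\beta)$ be the row space of $[-K(\theta(\beta)),I_m]$. It is a continuous function of $\beta$ with values in the Grassmannian $\mathrm{Gr}$ of $m$-dimensional spaces of rows.

Give the compact space $X=[0,\epsilon]^r\times\mathrm{Gr}$ any compatible metric. Let $\Lambda$ be the set of points $(\beta,V)$ in the closure of the graph of $V(\cdot)$ for which $I(\beta)\ne\emptyset$. This set is compact. Each $(\beta,V)\in\Lambda$ has two properties.

**(L1)** $V$ contains a nonzero row with zero input part.

Take $(\beta^\nu,V(\beta^\nu))\to(\beta,V)$, and put $K^\nu=K(\theta(\beta^\nu))$. A finite limit point of $K^\nu$ would give $\theta(\beta)$ a closed loop with spectral radius at most one. This is impossible, because $\theta(\beta)$ has an uncontrollable mode $a_i>1$. So $\|K^\nu\|\to\infty$. If (L1) failed, $V$ would be the row space of some $[-K',I_m]$, and $K^\nu$ would converge to $K'$.

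**(L2)** For $z\in\mathbb R^p$ and $v\in V$, the plant $\theta(\beta)+Ezv$ does not belong to $\mathcal O\cap\mathcal U$.

Suppose that it does. Choose $v^\nu\in V(\beta^\nu)$ with $v^\nu\to v$. The plants $\theta(\beta^\nu)+Ezv^\nu$ have the form $\theta(\beta^\nu)^\Delta$ and eventually lie in $\mathcal O$. By (3), their gains are $K^\nu$. These diverge, which contradicts continuity of $K$ at $\theta(\beta)+Ezv$.

**Step 4: A closed cover of $\Lambda$.** Define
$$L_0=\{(\beta,V)\in\Lambda:\ V\text{ annihilates }N(\beta,s)\text{ for all }s\in[0,1]\},$$
$$L_i=\{(\beta,V)\in\Lambda:\ \beta_i=0,\ V\text{ annihilates }N(\beta,a_i)\},\qquad 1\le i\le r .$$
These sets are closed. Indeed, by (K1) each kernel involved has constant dimension on the relevant set of $\beta$, so it varies continuously there.

We claim that they cover $\Lambda$. Suppose that $(\beta,V)\in\Lambda$ lies in none of them. Then there is $s_0\in[0,1]$ such that $V$ annihilates neither $N(\beta,s_0)$ nor any $N(\beta,a_i)$ with $i\in I(\beta)$. A real vector space is not a finite union of proper subspaces. So a single $v\in V$ annihilates none of these kernels.

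Write $\theta(\beta)=[A,B]$, and consider the $(n+1)\times(n+m)$ matrix
$$M(s)=\begin{bmatrix}[A-sI,\ B]\\ v\end{bmatrix}.$$
It has rank $n+1$ at $s_0$, and hence at all but finitely many $s\in\mathbb C$. By (K1) and the choice of $v$, it has rank at least $n$ everywhere. At each exceptional $s$, its left kernel is therefore spanned by one row $[y,\eta]$, with $y\in\mathbb C^{1\times n}$ and $\eta\in\mathbb C$.

The Hautus matrix of $\theta(\beta)+Ezv$ is $[I_n,\ Ez]M(s)$. It can lose rank only at an exceptional $s$, and only if
$$yEz=\eta .$$
This equation cannot hold for all $z\in\mathbb R^p$. Otherwise $yE=0$ and $\eta=0$, so $y\ne0$ and $y(A-sI)=0$. Since $A=A_0+EG$, this contradicts controllability of $(A_0,E)$.

Thus $\theta(\beta)+Ezv$ is controllable for all $z$ outside finitely many proper affine subspaces. A small such $z$ contradicts (L2), which proves the claim.

**Step 5: Intersections.** First,
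$$L_1\cap\dots\cap L_r=\emptyset.\tag{4}$$
A common point would have $\beta=0$, and then (L1) would contradict (K4).

Second, for every $J\subseteq\{1,\dots,r\}$,
$$(\beta,V)\in L_0\cap\bigcap_{i\in J}L_i\quad\Longrightarrow\quad |J|\le|I(\beta)|-m.\tag{5}$$
To see this, note that $J\subseteq I(\beta)$. By (K3), the map $v\mapsto(v_{j(i)}(a_i))_{i\in I(\beta)}$ is injective on $V$. By (K2), its coordinates in $J$ vanish. Hence $m=\dim V\le|I(\beta)|-|J|$.

**Step 6: The labeling.** For $I\subseteq\{1,\dots,r\}$, let
$$X_I=\{(\beta,V)\in X:\beta_i=\epsilon\text{ for all }i\notin I\}.$$
The sets $L_i$ and $X_I$ form a finite family of compact sets. So there is $\delta>0$ with the following property: if one point lies within $2\delta$ of every member of a subfamily, then that subfamily has a common point.

For $\zeta\in(0,1)$, define a continuous map $\psi:\mathsf S\to X$ by
$$\psi(\tau)=(\beta(\tau),V(\beta(\tau))),\qquad \beta_i(\tau)=\epsilon\,\zeta^{\tau_i}.$$
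It maps $\mathsf S_I$ into $X_I$, and $\prod_i\beta_i(\tau)=\epsilon^r\zeta$. By compactness, we can fix $\zeta$ so small that $\psi(\mathsf S)$ lies within $\delta$ of $\Lambda$.

Triangulate $\mathsf S$ so that the image of each cell has diameter less than $\delta$. Using Step 4, give each vertex $\tau$ a label $i\in\{0,\dots,r\}$ such that $\psi(\tau)$ is within $\delta$ of $L_i$.

Consider a cell in $\mathsf S_I$. By the choice of $\delta$, the set $X_I$ and the sets $L_i$ indexed by the cell's labels have a common point $(\beta,V)$. At this point $I(\beta)\subseteq I$. Three consequences follow.

- Every nonzero label of the cell lies in $I$, so (S1) holds.
- If the cell carries the label $0$, then by (5) it has at most $|I|-m\le|I|-2$ distinct nonzero labels. So (S2) holds.
- By (4), the cell does not carry all of $1,\dots,r$.

This contradicts Lemma 1. ∎

### B.2 Proof of Theorem 2

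We may assume that $m\ge2$. Write plants as $(\alpha,b)$, where $A=A_0+E\alpha$ and $B=Eb^\top$. Such a plant is controllable exactly when $b\ne0$.

The closed loop is $A_0+E\kappa$, where $\kappa=\alpha+b^\top K$. For a controllable single-input pair, the map from $\kappa$ to the coefficients of the characteristic polynomial is an affine bijection. So all stabilizing $\kappa$ satisfy $\|\kappa\|\le C_1$ for some $C_1$.

Let $K$ be self-tuning. By continuity, $\|K\|\le C_2$ on the compact set $\{\|\alpha\|\le C_1,\ \|b\|=1\}$. Let $e_1$ be the first unit vector of $\mathbb R^m$. On the sphere $\|\alpha\|=C_1+C_2+1$, put
$$K_\alpha=K(\alpha,e_1),\qquad f_\alpha=e_1^\top K_\alpha,\qquad \kappa_\alpha=\alpha+f_\alpha .$$
Then $\|f_\alpha\|>C_2$ and $\langle f_\alpha,\alpha\rangle<0$.

The set $\mathbb R^m\setminus\{0\}$ is polygonally connected. Applying self-tuning along a polygonal path gives
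$$K(\kappa_\alpha-b^\top K_\alpha,\ b)=K_\alpha\qquad\text{for all }b\ne0 .$$
If $b^\top K_\alpha=0$ for a unit vector $b$, this gives $\|K_\alpha\|\le C_2$, which is false. So the $m$ rows of $K_\alpha$ are independent.

Project rows $2,\dots,m$ orthogonally onto $f_\alpha^\perp$, and then onto $\alpha^\perp$. The first projection preserves their independence. The second is injective on $f_\alpha^\perp$, because $\langle f_\alpha,\alpha\rangle\ne0$. We obtain $m-1$ independent continuous tangent fields on the sphere, and Fact 3 gives $m\le\rho(n)$. ∎

## Appendix C. Regret bounds

### C.1 Proof of Proposition 2

**Part (a).** Choose $d$ so that the closed Frobenius ball of radius $d$ about $\theta_c$ lies in $\mathcal D$ and has two further properties:

- On it, $\|K\|\le\bar\kappa$ and $K$ is $L$-Lipschitz in the Frobenius norm.
- For $\theta,\theta'$ in it, the matrices $A+BK(\theta')$ contract one fixed norm by a factor $\lambda<1$.

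Let the true plant lie within $d'=\min\{d/(1+\bar\kappa),1/(4L)\}$ of $\theta_c$. Put $A^\sharp=A+(B-B_c)K(\theta)$. Then $A^\sharp\in\mathcal A_c$ and $[A^\sharp,B_c]=\theta^{B_c-B}$. By self-tuning, this plant has gain $K(\theta)$.

Let $F_k=A+BK_k$, $e_k=\|\hat A_k-A^\sharp\|_F$ and $\xi_k=\min\{\|\hat F_k-F_k\|_F,2d\}$. We have
$$F_k-B_cK_k-A^\sharp=(B-B_c)(K_k-K(\theta)).$$
Projection is nonexpansive and $e_{k+1}\le2d$. Therefore
$$e_{k+1}\le e_k/4+\xi_k.\tag{6}$$

Epoch $k$ starts at $t_k=2^k-1$ and has length $N=2^k$. Let $\mathcal F_s$ denote the history up to time $s$. The common contraction gives
$$\mathbb E[\|x_t\|^2\mid\mathcal F_s]\le C(1+\lambda^{2(t-s)}\|x_s\|^2)\qquad(s\le t).\tag{7}$$
Put $h_k=\lambda^{2t_k}\|x_0\|^2$, so that $\sum_kh_k\le C\|x_0\|^2$.

Over the epoch, let $S=\sum w_{t+1}x_t^\top$ and $G=\sum x_tx_t^\top$. Expanding $x_t=F_kx_{t-1}+w_t$ gives $G\succeq(N-1)\Sigma_w+Y$, where
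$$Y=\sum_{t_k<t<t_{k+1}}\big(w_tw_t^\top-\Sigma_w+F_kx_{t-1}w_t^\top+w_tx_{t-1}^\top F_k^\top\big).$$
Both $S$ and $Y$ are sums of martingale differences. So (7) gives $\mathbb E\|S\|_F^2+\mathbb E\|Y\|_F^2\le C(N+h_k)$.

If $N\ge2$ and $\|Y\|\le\sigma^2N/4$, then $G\succeq(\sigma^2N/4)I$ and $\hat F_k-F_k=SG^{-1}$. Chebyshev's inequality handles the complementary event. We obtain
$$\mathbb E\xi_k^2\le C(N+h_k)/N^2,$$
which also holds trivially for $N=1$.

With $z_k=2^k\mathbb Ee_k^2$, inequality (6) gives $z_{k+1}\le z_k/4+C(1+h_k)$. By (7) and $e_k\le2d$, the regret in epoch $k$ is at most
$$C\,\mathbb E\big[e_k^2(N+\|x_{t_k}\|^2)\big]\le C(z_k+1+h_k).$$
Summing over $O(\log T)$ epochs proves (a).

**Part (b).** Cover $\mathcal C$ by finitely many balls from part (a), each shrunk to radius $d_i'/3$. Put $d_*=\min_id_i'/3$. Given an estimate $\hat\theta$, select a center $i$ within $2d_i'/3$ of it, or any center if none qualifies. If $\|\hat\theta-\theta\|_F\le d_*$, a center qualifies and part (a) applies to it.

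Fix a finite input sequence $\bar u$ as in Fact 2. Starting from zero without noise, the matrix of vectors $\phi_t$ has smallest singular value bounded below on $\mathcal C$, by compactness.

Now apply $Mh\bar u$, and suppose that the initial state and all noise vectors have norm at most $h$. The data matrix is $Mh$ times the noise-free one, plus $O(h)$. For a large constant $M$, the least-squares error is therefore at most $d_*$.

A *round at level $h$* performs this experiment, selects a center, and runs Algorithm 1. There is a constant $M'\ge2$ such that the state norm stays at most $M'h$ whenever the initial state and all noise vectors have norm at most $h$. If $\|x_t\|>M'h$, the policy starts a new round at level $\|x_t\|$. The first level is $h_*=\|x_0\|+C_0\sqrt{\log T}$.

Let $W=\max_{t\le T}\|w_t\|$. Only rounds with $h<W$ can end before time $T$. Within a round, states and inputs are $O(h)$, so the next level is at most $CW$. Hence all states and inputs before time $T$ have norm at most $C\max\{h_*,W\}$.

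The event $W>h_*$ contributes at most $CT\,\mathbb E[W^2\mathbf 1\{W>h_*\}]$ to the regret. This is $O(1)$ for large $C_0$.

On the event $W\le h_*$ there is no restart, and the experiment costs $O(h_*^2)$. The remaining loss equals that of an uninterrupted run of Algorithm 1. Since the loss is nonnegative, we may enlarge the event to require only that the noise during the experiment is at most $h_*$. This event is determined before Algorithm 1 starts. Conditioning on that history, part (a) bounds the contribution by $C(h_*^2+\log T)$. ∎

### C.2 Proof of Proposition 3

**Existence of a conflict point.** Suppose that $K$ is continuous but not constant on a segment $\{\theta^{s\Delta}:0\le s\le1\}\subset\mathcal D$. Let $s_0<1$ be the largest number such that $K$ is constant for $s\in[0,s_0]$. The plant $\theta^{s_0\Delta}$ has gain $K(\theta)$, and it is a conflict point. A discontinuous design has a conflict point by definition.

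**A two-point bound.** Let $T\ge6$, $\theta,\theta'\in\mathcal D$ and $g=\|K(\theta)-K(\theta')\|$. We claim that
$$\mathbb E_\theta\sum_{t<T}\|(\theta'-\theta)\phi_t\|^2\le\frac{\sigma^2}4\quad\Longrightarrow\quad\max\{\mathrm{Reg}_\theta(T),\mathrm{Reg}_{\theta'}(T)\}\ge\frac{\sigma^2g^2T}{64}.\tag{8}$$
By the chain rule, the hypothesis bounds the Kullback–Leibler divergence between the trajectory laws by $1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

Let $D,D'$ be the realized losses for the two gains. Let $e$ be a top right singular vector of their difference, and let $Z$ count the times $1\le t<T$ with $|e^\top x_t|\ge\sigma/2$. Given the past, each time is counted with probability at least $0.6$. So $\mathbb E_\theta Z\ge T/2$.

With $a=\sigma^2g^2/8$, we have $D+D'\ge aZ$. This remains true after truncating $D$ and $D'$ at $aT$. Hence
$$\mathbb E_\theta D+\mathbb E_{\theta'}D'\ge aT/2-aT/4,$$
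which proves (8).

For $\theta'=\theta^\Delta$, we have $(\theta'-\theta)\phi_t=\Delta(u_t-K(\theta)x_t)$. So (8) gives
$$\max\{\mathrm{Reg}_\theta(T),\mathrm{Reg}_{\theta^\Delta}(T)\}\ge\sigma^2\min\left\{\frac1{4\|\Delta\|^2},\ \frac{T\|K(\theta^\Delta)-K(\theta)\|^2}{64}\right\}.\tag{9}$$

**Discontinuous designs.** Suppose that $K$ is discontinuous at an interior point $\theta$ of $\mathcal C$. There are plants $\theta'\to\theta$ whose gains stay a fixed distance from $K(\theta)$. Fix a policy and $T$. If $\mathrm{Reg}_\theta(T)$ is finite, so is $\mathbb E_\theta\sum_{t<T}\|\phi_t\|^2$. Then (8) applies for $\theta'$ close enough to $\theta$, and $\mathcal R_T\ge cT$.

**Continuous designs.** Otherwise $K$ is continuous on the interior of $\mathcal C$. Let $\theta$ be the conflict point. Choose $\Delta$ so that $K(\theta^\Delta)\ne K(\theta)$ and the segment from $\theta$ to $\theta^\Delta$ lies in this interior. Choose $\gamma>0$ so small that:

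- every plant within $\gamma\|\Delta\|$ of the segment lies in $\mathcal C$;
- every plant within $\gamma\|\Delta\|$ of $\theta^\Delta$ has gain more than $\gamma$ away from $K(\theta)$.

For an integer $N$, define $\vartheta_0=\theta$ and $\vartheta_{i+1}=\vartheta_i^{\Delta/N}$ for $i<N$. Suppose that the steps taken so far have each changed the gain by at most $\gamma/N$. Then all gains so far are within $\gamma$ of $K(\theta)$. The next point $\vartheta_{i+1}$ is therefore within $\gamma\|\Delta\|$ of $\theta^{(i+1)\Delta/N}$, and it lies in $\mathcal C$.

If all $N$ steps were this small, $\vartheta_N$ would violate the second property. So there is an $i$ with $\vartheta_i,\vartheta_{i+1}\in\mathcal C$ whose gains differ by more than $\gamma/N$. By (9),
$$\mathcal R_T(K,\mathcal C)\ge\sigma^2\min\left\{\frac{N^2}{4\|\Delta\|^2},\ \frac{\gamma^2T}{64N^2}\right\}.$$
Take $N=\lceil T^{1/4}\rceil$. ∎

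### C.3 Proof of Corollary 2

Define $\Gamma_\Delta(\theta)=\frac{d}{ds}K(\theta^{s\Delta})\big|_{s=0}$. Suppose that it vanishes for all $\theta$ and $\Delta$. Then $K$ is constant along solutions of $\dot\theta=\Delta[-K(\theta),I]$. These solutions are therefore the lines $\theta^{s\Delta}$, and $K$ is self-tuning. This contradicts Theorem 3. So $\Gamma_\Delta\not\equiv0$ for some $\Delta$ with $\|\Delta\|=1$.

(a) Choose a closed ball in $\mathcal U^+$ on which $\|\Gamma_\Delta\|\ge2g>0$, and put $c_0=\sigma^2\min\{1/4,g^2/64\}$. For a fixed policy and horizon, the trajectory laws have densities, relative to any one of them, that are continuous in $\theta$. By Fatou's lemma, $\mathrm{Reg}_\theta(T)$ is lower semicontinuous in $\theta$.

Suppose that the regret is $o(\sqrt T)$ at every plant. The ball is then a countable union of the closed sets
$$\{\theta:\mathrm{Reg}_\theta(T)\le c_0\sqrt T/2\text{ for all }T\ge j\},\qquad j=1,2,\dots$$
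By Baire's theorem, one of them has an interior point $\theta$. Applying (9) at $\theta$ with the perturbation $T^{-1/4}\Delta$ gives a contradiction for large $T$.

(b) We check that $\mathcal U^+$ is connected. Plants with $\operatorname{rank}B<m$ have codimension $n-m+1\ge2$. Over $\mathbb C$, the condition $y[A-sI,B]=0$ with $y\ne0$ imposes $n+m$ independent affine equations on $\theta$. The pair $(s,y)$, with $y$ taken up to scale, has $n$ parameters. So the uncontrollable plants have complex codimension at least $m$, and hence real codimension at least $m\ge2$.

The complement of an algebraic set of codimension at least two is connected. The analytic function $\Gamma_\Delta$ is therefore nonzero almost everywhere on $\mathcal U^+$. Every point where it is nonzero is a conflict point. ∎
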